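# Inverse Reinforcement Learning in Average-Reward Mean-Field Games without Estimating the Mean Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum entropy inverse reinforcement learning (IRL) for stationary mean-field games takes the expert's population distribution as an input. Estimating it requires, in general, a sample size proportional to the number of states. We show that this step can be skipped.

Consider a known class of finite games with $k$ parameters. Suppose each game becomes monotone, with population-independent dynamics, once $m$ linear statistics of the population are frozen. Suppose also that the dependence on the parameters and statistics is $L$-Lipschitz. From $n$ independent state–action pairs drawn from an unknown equilibrium, we construct an occupation measure whose squared Hellinger distance to the $\delta$-equilibria of the true game is
$$O\big((k+m)\log(2Ln/\delta)/n\big).$$
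There is no further dependence on the state or action space. We need neither uniqueness, identifiability nor entropy regularization, and the monotone part of the interaction need only be continuous. A lower bound matches this rate, logarithm included, when $k\ge2$, $2\le L\le1/\delta$ and $\delta\le cn^{-5}$. The results are statistical: the estimator solves convex programs of size exponential in $k+m$.

## 1. Mean-Field Game

A game $(\mathcal X,\mathcal A,p,r)$ has finite state and action spaces, a kernel $p(y\mid x,a,\mu)$ and a reward $r(x,a,\mu)$. Here $\mu\in\mathcal P(\mathcal X)$ is the population distribution. Put $\mathcal Z=\mathcal X\times\mathcal A$ and regard $r(\mu)$ as a vector in $\mathbb R^{\mathcal Z}$.

A measure $\nu\in\mathcal P(\mathcal Z)$ encodes a state marginal $\mu_\nu$ and a policy $\pi_\nu(a\mid x)=\nu(x,a)/\mu_\nu(x)$, arbitrary where $\mu_\nu(x)=0$. For a kernel $P$, define the nonempty polytope
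$$K[P]=\Big\{\omega\in\mathcal P(\mathcal Z):\ \mu_\omega(y)=\sum_{x,a}\omega(x,a)P(y\mid x,a)\ \text{ for all }y\Big\},$$
and write $K(\mu)=K[p(\cdot\mid\cdot,\cdot,\mu)]$.

Under the ergodicity assumption of [1], $K(\mu)$ consists of the occupation measures of stationary policies facing $\mu$. The long-run average reward of $\omega\in K(\mu)$ is then $\langle r(\mu),\omega\rangle$. We use ergodicity only for this interpretation.

The Hellinger affinity and distance are
$$\rho(\nu,\omega)=\sum_z\sqrt{\nu(z)\omega(z)},\qquad h(\nu,\omega)=\sqrt{1-\rho(\nu,\omega)}.$$
Recall that $h$ is a metric, that $h^2$ is jointly convex, and that
$$h^2(\nu,\omega)\le\tfrac12\|\nu-\omega\|_1\le\sqrt2\,h(\nu,\omega).\tag{1}$$
Distances to sets are infima, and $d_1$ denotes $\ell_1$ distance.

## 2. Mean-Field Equilibrium

**Definition.** The exploitability of $\nu$ is
$$\operatorname{gap}(\nu)=\max_{\omega\in K(\mu_\nu)}\langle r(\mu_\nu),\omega-\nu\rangle.$$
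We call $\nu$ a *$\delta$-equilibrium* if $d_1(\nu,K(\mu_\nu))\le\delta$ and $\operatorname{gap}(\nu)\le\delta$.

For $\delta=0$, this says that $(\pi_\nu,\mu_\nu)$ is a mean-field equilibrium (MFE).

## 3. Inverse RL

The learner knows a family of games $(p_\theta,r_\theta)$, indexed by $\theta\in\Theta\subset[-1,1]^k$ with $k\ge1$. Let $E_\delta(\theta)$ be the set of $\delta$-equilibria of game $\theta$. The expert plays an unknown $\nu_E\in E_0(\theta_E)$ for an unknown $\theta_E$.

As in [1], the goal is to return an equilibrium of the expert's game. It need not be the one the expert plays.

The data are independent pairs $z_1,\dots,z_n\sim\nu_E$. Given $d$ independent stationary trajectories of length $T$, one pair from each gives $n=d$. If the expert's chain has mixing time $\tau$, one may instead keep pairs spaced $1+\tau\lceil\log_2(dT/\beta)\rceil$ steps apart. These can be coupled with independent draws outside an event of probability $\beta$.

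Call two pairs (reward vector, polytope) *$\zeta$-close* if the rewards differ by at most $\zeta$ in sup norm and the polytopes by at most $\zeta$ in $\ell_1$-Hausdorff distance. Fix $L\ge1$.

**Assumption 1 (Parameters).** We have $|r_\theta|\le1$. For every $\mu$, the pairs $(r_\theta(\mu),K_\theta(\mu))$ and $(r_{\theta'}(\mu),K_{\theta'}(\mu))$ are $L\|\theta-\theta'\|_\infty$-close.

**Assumption 2 (Monotone up to $m$ aggregates).** Each game has a representation
$$r_\theta(\mu)=R_{s(\mu)}(\mu),\qquad p_\theta(\cdot\mid\cdot,\cdot,\mu)=P_{s(\mu)},\qquad s(\mu)=\sum_x\mu(x)\phi(x),$$
with $\phi:\mathcal X\to[-1,1]^m$. The objects $\phi,R,P$ may depend arbitrarily on $\theta$. For all $\sigma,\sigma'$ in the range of $s$:

- $R_\sigma$ is continuous in $\mu$, and $|R_\sigma|\le L$;
- $\langle R_\sigma(\mu_\nu)-R_\sigma(\mu_\omega),\nu-\omega\rangle\le0$ for all $\nu,\omega\in\mathcal P(\mathcal Z)$;
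- for every $\mu$, the pairs $(R_\sigma(\mu),K[P_\sigma])$ and $(R_{\sigma'}(\mu),K[P_{\sigma'}])$ are $L\|\sigma-\sigma'\|_\infty$-close.

Under these assumptions, each $E_\delta(\theta)$ is compact, and it is nonempty by Kakutani's theorem.

Assumption 1 covers the linear rewards $\langle\theta,f(x,a,\mu)\rangle$ of [1], after normalization. It also allows nonlinear parametrizations and unknown parameters in the dynamics.

The polytope conditions hold for Lipschitz kernels that mix uniformly. Indeed, suppose $\tau$ steps of any policy contract total variation by one half. Changing the rows of the kernel by $\zeta$ in $\ell_1$ then moves each invariant distribution by at most $2\tau\zeta$.

Three cases indicate the scope of Assumption 2.

- For $m=0$, it is the weak Lasry–Lions condition [5]. No potential or modulus of continuity is required.
- Take population-independent dynamics and pairwise rewards $c(x,a)+\sum_yW(x,y)\mu(y)$ with $|c|,|W|\le\frac12$. Then $m$ can be the number of positive eigenvalues of $W+W^\top$. The corresponding eigenvectors form $\phi$, and $L$ is polynomial in $|\mathcal X|$.
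- Every game with $r(\mu)$ and $K(\mu)$ Lipschitz in $\mu$ qualifies with $m=|\mathcal X|$, by taking $s(\mu)=\mu$.

## 4. What Is Known?

The maximum causal entropy program of [1] becomes convex once $\mu_E$ and the expert's feature expectations are given. See [2] for further average-reward results and [3, 4] for the discounted case. Finite-sample analysis is left open in [4]. Ramponi et al. [6] point out the circularity of first estimating the population and then imitating it.

The closest statistical work is that of Liao, Fang, Yang and Tarokh [7]. They estimate rewards in entropy-regularized games at the optimal exponent $n^{-1/2}$. Their stationary bounds pass through estimates of the population, policy and kernel. These bounds contain factors of $|\mathcal X|$ and $|\mathcal A|$ and a condition number.

For a single agent, guarantees independent of the number of states go back to Abbeel and Ng [8]. Joshi et al. [9] obtain fast rates in contextual bandits from a reward class alone, and show that likelihood maximization can fail there. Schlaginhaufen and Kamgarpour [10] obtain fast rates under entropy regularization. In these problems the reward does not depend on the distribution being sampled.

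Parametric density estimation does not settle our problem. The equilibrium set of a single game can have dimension of order $|\mathcal X||\mathcal A|$, and it can jump as $\theta$ varies. To our knowledge, Theorems 2 and 3 below give the first minimax rate for recovering an unregularized MFE, in distance, without estimating the population.

## 5. Convex Reformulation

We cover the equilibria of all games by a controlled number of convex sets. Fix $0<\delta\le1$ and put
$$\gamma=\frac{\delta^2}{216L^2n}.$$
Choose a $(\gamma/L)$-net of $\Theta$ in sup norm, contained in $\Theta$. For each of its points, choose such a net of the range of that game's $s$. This gives pairs $(\theta_j,\sigma_j)$, $j\le J$, with
$$J\le\lceil2L/\gamma\rceil^{k+m}.$$
Write $s_j,R_j,K_j$ for the associated aggregate, frozen reward and frozen polytope.

If $\|\theta-\theta_j\|_\infty\le\gamma/L$, the two assumptions show that, for every $\mu$,
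$$(r_\theta(\mu),K_\theta(\mu))\ \text{ and }\ (R_j(\mu),K_j)\ \text{ are }\ \big(\gamma+L\|s_j(\mu)-\sigma_j\|_\infty\big)\text{-close}.\tag{2}$$

**Definition.** Let $C_j$ be the set of $\nu\in\mathcal P(\mathcal Z)$ such that
$$\|s_j(\mu_\nu)-\sigma_j\|_\infty\le\gamma/L,\qquad d_1(\nu,K_j)\le2\gamma,$$
$$\langle R_j(\mu_\omega),\omega-\nu\rangle\le6\gamma\quad\text{for all }\omega\in K_j.\tag{3}$$

Condition (3) is Minty's form of the equilibrium inequality [11]. It evaluates the reward at the comparison point $\omega$, so it is linear in $\nu$. Thus $C_j$ is compact and convex. We discard empty sets.

**Lemma 1 (Covering).** If $\nu\in E_0(\theta)$, then $\nu\in C_j$ for some $j$ with $\|\theta-\theta_j\|_\infty\le\gamma/L$.

*Proof.* Choose $\theta_j$ within $\gamma/L$ of $\theta$, and then $\sigma_j$ within $\gamma/L$ of $s_j(\mu_\nu)$. At $\mu_\nu$, the pairs in (2) are $2\gamma$-close. In particular, $d_1(\nu,K_j)\le2\gamma$.

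For $\omega\in K_j$, monotonicity gives
$$\langle R_j(\mu_\omega),\omega-\nu\rangle\le\langle R_j(\mu_\nu),\omega-\nu\rangle\le\langle r_\theta(\mu_\nu),\omega-\nu\rangle+4\gamma.$$
The point $\omega$ lies within $2\gamma$ of $K_\theta(\mu_\nu)$, on which $\nu$ is optimal. So the last inner product is at most $2\gamma$. ∎

A point of $C_j$ may be highly exploitable, since $R_j$ can be arbitrarily steep. It is nevertheless close to a nearly unexploitable point. The proof is a penalization in the spirit of Brøndsted and Rockafellar [12].

**Lemma 2 (Repair).** Let $\nu\in C_j$ and $\|\theta-\theta_j\|_\infty\le\gamma/L$. There is $\nu^\dagger\in E_\delta(\theta)$ with $\|\nu^\dagger-\nu\|_1\le1/n$.

*Proof.* Choose $\nu^\circ\in K_j$ with $\|\nu^\circ-\nu\|_1\le2\gamma$. By (3),
$$\langle R_j(\mu_\omega),\omega-\nu^\circ\rangle\le8L\gamma\qquad(\omega\in K_j).\tag{4}$$
On $K_j$, the correspondence
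$$\nu'\mapsto\operatorname*{argmax}_{\omega\in K_j}\Big\{\langle R_j(\mu_{\nu'}),\omega\rangle-\tfrac\delta4\|\omega-\nu^\circ\|_1\Big\}$$
has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $\nu^\dagger$, whose marginal we call $\mu^\dagger$. For every $\omega\in K_j$,
$$\langle R_j(\mu^\dagger),\omega-\nu^\dagger\rangle\le\tfrac\delta4\big(\|\omega-\nu^\circ\|_1-\|\nu^\dagger-\nu^\circ\|_1\big)\le\tfrac\delta2.\tag{5}$$

Take $\omega=\nu^\circ$ in (5) and $\omega=\nu^\dagger$ in (4). This gives $\|\nu^\dagger-\nu^\circ\|_1\le32L\gamma/\delta$, and hence
$$\|\nu^\dagger-\nu\|_1\le34L\gamma/\delta\le1/n.$$

The map $s_j$ is 1-Lipschitz from $\ell_1$ to $\ell_\infty$. Therefore, at $\mu^\dagger$, the pairs in (2) are $\zeta$-close with
$$\zeta=2\gamma+34L^2\gamma/\delta\le\delta/6.$$
Thus $d_1(\nu^\dagger,K_\theta(\mu^\dagger))\le\delta$. In (5), replacing the reward by $r_\theta(\mu^\dagger)$ costs at most $2\zeta$. Replacing the polytope by $K_\theta(\mu^\dagger)$ then costs at most $\zeta$. So the gap of $\nu^\dagger$ in game $\theta$ is at most $\delta/2+3\zeta\le\delta$. ∎

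## 6. Maximum Entropy with a Learned Reference

It remains to approach a convex set containing $\nu_E$, without knowing which set that is.

Let $B_1,\dots,B_M\subset\mathcal P(\mathcal Z)$ be nonempty, compact and convex. Let $U$ be uniform on $\mathcal Z$. To avoid zero probabilities, put
$$\widetilde B_i=\frac{nB_i+U}{n+1}.$$
For positive weights $q$ summing to one, consider
$$(\mathrm{OPT})_q\qquad\text{maximize }\sum_{i=1}^Mq_i\,\rho(\nu_i,\omega)\quad\text{subject to }\nu_i\in\widetilde B_i,\ \ \omega\in\mathcal P(\mathcal Z).$$
The objective is jointly concave.

If $\omega$ were fixed at $U$, each $\nu_i$ would maximize the Rényi entropy of order $1/2$ on its set. Here the reference is optimized too, as in [13]. Each hypothesis therefore selects the point of its set that agrees best with the other plausible hypotheses.

**Algorithm 1.**

1. Set $q_{1,i}=1/M$.
2. For $t=1,\dots,n$:
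   - solve $(\mathrm{OPT})_{q_t}$, obtaining $(\nu_{t,i})_i$ and $\omega_t$;
   - put $g_t=\sum_iq_{t,i}\sqrt{\nu_{t,i}}$;
   - read $z_t$ and set $q_{t+1,i}=q_{t,i}\sqrt{\nu_{t,i}(z_t)}\,/\,g_t(z_t)$.
3. Return $\hat\nu=\frac1n\sum_t\omega_t$.

## 7. Is the Algorithm Valid?

The next proof combines the projection inequality behind the Le Cam–Birgé tests [14] with the averaging of sequential predictions [15]. Bousquet, Kane and Moran [16] introduced estimators that are nearly as close as the truth to every candidate distribution, in total variation. A bound of the order in Theorem 1 should also follow from the general minimax theory of Chen and Rakhlin [17]. We give a direct proof for the explicit algorithm above.

**Theorem 1.** Let $\nu_E\in\mathcal P(\mathcal Z)$ be arbitrary and $0<\beta<1$. With probability at least $1-\beta$, every $i$ with $\nu_E\in B_i$ satisfies
$$h(\hat\nu,B_i)\le\frac{1+\sqrt{\log(eM^2/\beta)}}{\sqrt n}.$$

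*Proof.* With the $\nu_{t,i}$ fixed, the objective is $\langle g_t,\sqrt\omega\rangle$. By Cauchy–Schwarz, $\sqrt{\omega_t}=g_t/\|g_t\|_2$. Since $\|g_t\|_2\le1$,
$$g_t\le\sqrt{\omega_t}.\tag{6}$$

Fix $i$ with $\nu_E\in B_i$, and write $\rho_t=\rho(\nu_{t,i},\omega_t)>0$. Because $q_{t,i}>0$, the point $\nu_{t,i}$ maximizes $\rho(\cdot,\omega_t)$ on $\widetilde B_i$. The derivative toward $(n\nu_E+U)/(n+1)$ is therefore nonpositive, which gives
$$\frac n{n+1}\sum_z\nu_E(z)\sqrt{\frac{\omega_t(z)}{\nu_{t,i}(z)}}\le\rho_t.$$
Together with (6) and the update rule, this yields
$$\mathbb E\big[q_{t+1,i}^{-1}\mid z_1,\dots,z_{t-1}\big]\le(1+1/n)\,\rho_t\,q_{t,i}^{-1}.$$
The number $\rho_t$ is determined by $z_1,\dots,z_{t-1}$. Iterating,
$$\mathbb E\Big[q_{n+1,i}^{-1}\prod_{t=1}^n\rho_t^{-1}\Big]\le eM.$$

Now $q_{n+1,i}\le1$ and $\rho_t^{-1}\ge\exp h^2(\nu_{t,i},\omega_t)$. Convexity of $h^2$ and of $\widetilde B_i$ gives
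$$\mathbb E\exp\big(n\,h^2(\hat\nu,\widetilde B_i)\big)\le eM.$$
Apply Markov's inequality at level $\beta/M$ and take a union bound. Finally, by (1), each point of $\widetilde B_i$ is within Hellinger distance $n^{-1/2}$ of $B_i$. ∎

For the inverse problem, run Algorithm 1 on the sets
$$B_{j,l}=\{\nu:\ h(\nu,C_j)\le l/n\},\qquad 1\le l\le n.$$
They are convex because $h^2(\cdot,C_j)$ is convex. Using these neighborhoods makes the result robust to misspecification.

**Theorem 2 (Equilibrium recovery).** Let Assumptions 1 and 2 hold, let $0<\delta\le1$ and $0<\beta<1$, and let $\nu_E$ be any distribution on $\mathcal Z$. With probability at least $1-\beta$, simultaneously for all $\theta\in\Theta$,
$$h\big(\hat\nu,E_\delta(\theta)\big)\le h\big(\nu_E,E_0(\theta)\big)+\varepsilon_n,$$
where, for an absolute constant $C$,
$$\varepsilon_n=C\sqrt{\frac{(k+m)\log(2Ln/\delta)+\log(1/\beta)}n}.$$
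In particular, if $\nu_E\in E_0(\theta_E)$, then on this event $\hat\nu$ is within $\varepsilon_n$ of a $\delta$-equilibrium of the expert's game.

*Proof.* Work on the event of Theorem 1. Fix $\theta$, and let $\nu^*\in E_0(\theta)$ be nearest to $\nu_E$. Lemma 1 gives $j$ with $\nu^*\in C_j$ and $\|\theta-\theta_j\|_\infty\le\gamma/L$.

Choose the least $l\ge1$ with $l/n\ge h(\nu_E,\nu^*)$. Then $\nu_E\in B_{j,l}$. By Lemma 2 and (1), every point of $B_{j,l}$ is within $l/n+n^{-1/2}$ of $E_\delta(\theta)$. Hence
$$h(\hat\nu,E_\delta(\theta))\le h(\nu_E,\nu^*)+\frac{3+\sqrt{\log(eM^2/\beta)}}{\sqrt n}.$$
It remains to substitute $M\le nJ\le n(433L^3n/\delta^2)^{k+m}$. ∎

## 8. What Else Can Be Recovered?

For rewards that are Lipschitz in the population, the output can be made exactly stationary and nearly unexploitable.

**Corollary 1 (Exploitability).** In Theorem 2, let $\nu_E\in E_0(\theta_E)$. Suppose the kernel depends on neither $\theta$ nor $\mu$, and
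$$\|r_{\theta_E}(\mu)-r_{\theta_E}(\mu')\|_\infty\le\kappa\|\mu-\mu'\|_1.$$
Let $\tilde\nu$ be an $\ell_1$ projection of $\hat\nu$ onto $K$. Then $\mu_{\tilde\nu}$ is invariant under $\pi_{\tilde\nu}$. With probability at least $1-\beta$, its gap in the true game satisfies
$$\operatorname{gap}(\tilde\nu)\le(1+2\kappa)(6\varepsilon_n+2\delta).$$

*Proof.* Take $\nu^\dagger\in E_\delta(\theta_E)$ with $\|\hat\nu-\nu^\dagger\|_1\le3\varepsilon_n$. Then $d_1(\hat\nu,K)\le3\varepsilon_n+\delta$, so $\|\tilde\nu-\nu^\dagger\|_1\le6\varepsilon_n+\delta$. The gap is $(1+2\kappa)$-Lipschitz in $\ell_1$, and $\operatorname{gap}(\nu^\dagger)\le\delta$. ∎

The same $\hat\nu$ serves for other tasks, such as choosing a toll or reporting a property of the reward. Let $\mathcal D$ be a finite set of decisions and $\mathcal L:\Theta\times\mathcal D\to[0,1]$ a loss. Following the moduli of continuity in [17, 18], put
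$$\Omega_\delta(\varepsilon)=\sup_{\omega\in\mathcal P(\mathcal Z)}\ \min_{\lambda\in\mathcal P(\mathcal D)}\ \sup_{\theta:\,h(\omega,E_\delta(\theta))\le\varepsilon}\mathbb E_\lambda\mathcal L(\theta,\cdot),$$
with $\sup\emptyset=0$. This quantity involves no sampling. Let $\mathcal R_n(\delta)$ be the minimax expected loss when the expert may play any $\delta$-equilibrium.

**Corollary 2 (Arbitrary tasks).** Under Assumptions 1 and 2,
$$\mathcal R_n(0)\le\Omega_\delta(\varepsilon_n)+\beta,\qquad \mathcal R_n(\delta)\ge\Omega_\delta\big(\beta/\sqrt{2n}\big)-\beta.$$

*Proof.* For the first bound, use a minimizing $\lambda$ at $\omega=\hat\nu$.

For the second, fix $\omega$ and a procedure. Let $\lambda$ be the law of its decision on data from $\omega^{\otimes n}$. If $\nu\in E_\delta(\theta)$ and $h(\nu,\omega)\le\beta/\sqrt{2n}$, then $\nu^{\otimes n}$ and $\omega^{\otimes n}$ are within $\beta$ in total variation. So $\mathbb E_\lambda\mathcal L(\theta,\cdot)$ exceeds the procedure's worst-case risk by at most $\beta$. ∎

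## 9. Can the Rate Be Improved?

Each parameter and each aggregate can force a cost of order $\log(1/\delta)$.

**Theorem 3 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $k\ge2$, $m\ge0$, $n\ge1$ and $0<\delta\le cn^{-5}$. There is a class satisfying Assumptions 1 and 2 with $L=2$ such that every estimator $\hat\nu$ has, for some $\theta$ and some $\nu_E\in E_0(\theta)$,
$$\mathbb P\left(h^2\big(\hat\nu,E_\delta(\theta)\big)\ge c\min\Big\{1,\frac{(k+m)\log(1/\delta)}n\Big\}\right)\ge\frac14.$$
The rewards are linear in $\theta$. The kernel is known, independent of $\mu$, and has all entries at least $1/(2|\mathcal X|)$.

*Proof.* Let $\ell=\min\{n,\max(k-1,m)\}$, and let $Q$ be the largest even integer not exceeding $\delta^{-1/5}$. Define
$$G=\{0,1/Q,\dots,(Q-1)/Q\}^\ell,\qquad N=Q^\ell,\qquad D_0=\lceil8\log N\rceil,\qquad D=\ell+D_0,$$
$$\varepsilon^2=\min\Big\{\frac1{64},\frac{\log N}{40n}\Big\},\qquad\alpha=\frac\varepsilon{D+1},\qquad\eta=\frac1{4DQ^2}.$$
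For small $c$, we have $Q\ge\max(n,16)$, $D+1\le2D_0$, $D=O(Q\log Q)$ and $\varepsilon\ge1/(8\sqrt Q)$. Thus $\alpha\eta$ is at least a constant times $Q^{-9/2}(\log Q)^{-2}$, whereas $\delta\le Q^{-5}$. Decreasing $c$ if necessary,
$$32\delta/\alpha<\eta.\tag{7}$$
Also, $\varepsilon^2$ is at least a constant times the minimum in the statement.

*Step 1: Dynamics.* Let $\mathcal X=\mathcal A=\{0,\dots,D\}\times\{\pm1\}$, with uniform distribution $\mu^{\rm un}$. The next state equals the chosen action with probability $1/2$, and is otherwise uniform. Set
$$w_i(\mu)=\mu(i,+1)-\mu(i,-1),\qquad v(\mu)=(w_1(\mu),\dots,w_D(\mu))/\alpha.$$
All rewards will have the form $r((i,b),a,\mu)=b\,F_i(\mu)$. The state marginals of $K$ are exactly the measures $(\mu^{\rm un}+\lambda)/2$ with $\lambda\in\mathcal P(\mathcal X)$. Therefore, with $F$ and $w$ evaluated at $\mu_\nu$,
$$\operatorname{gap}(\nu)=\tfrac12\|F\|_\infty-\sum_{i=0}^DF_iw_i.\tag{8}$$

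*Step 2: A monotone map that stores a code.* By the Gilbert–Varshamov bound, there are $c_u\in\{\pm1\}^{D_0}$, $u\in G$, with pairwise Hamming distances at least $D_0/4$. For $\xi\in[0,1]^\ell$, write $\bar\xi=(\xi,0)\in\mathbb R^D$. Put $e_u=(2u,c_u)$ and
$$\psi(y)=\max_{u\in G}\Big\{\langle y,(u,c_u)\rangle-\tfrac12\|u\|_2^2\Big\},\qquad Y(v)=\operatorname*{argmin}_y\Big\{\psi(y)+\tfrac12\|y-v\|_2^2\Big\}.$$
The proximal map $Y$ is continuous and satisfies $\langle Y(v)-Y(v'),v-v'\rangle\ge0$. Moreover, $y=Y(v)$ if and only if $v-y\in\partial\psi(y)$ [19]. Here $\partial\psi(y)\subset[-1,1]^D$.

At $y=\bar u$, the term indexed by $u$ exceeds the one indexed by $u'\ne u$ by $\|u-u'\|_2^2/2\ge1/(2Q^2)$. It remains the unique maximum when $\|y-\bar u\|_\infty<\eta$. Consequently,
$$Y(e_u)=\bar u,\qquad\|Y(v)-\bar u\|_\infty<\eta\ \Longrightarrow\ \|v-e_u\|_\infty<\eta.\tag{9}$$

On coordinates $1,\dots,D$, define
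$$F^\xi(\mu)=\tfrac\alpha2\big(\bar\xi-Y(v(\mu))\big).$$
For fixed $\xi$, this gives a monotone reward. It is bounded by one because $\|Y(v(\mu))\|_\infty\le1+1/\alpha$.

Choose $e\in\bar\xi+\partial\psi(\bar\xi)$. Then $Y(e)=\bar\xi$ and $\|e\|_\infty\le2$. Monotonicity of $Y$ gives $\langle F^\xi,v-e\rangle\le0$, so
$$\sum_{i=1}^DF_i^\xi w_i\le2D\alpha\|F^\xi\|_\infty\le\tfrac14\|F^\xi\|_\infty.\tag{10}$$

*Step 3: Two groups of experts that are hard to distinguish.* Put $e_{u,0}=0$ and
$$\mu_u(i,b)=(1+b\varepsilon e_{u,i})\,\mu^{\rm un}(i,b),\qquad\nu_u=\mu_u\otimes(2\mu_u-\mu^{\rm un}).$$
Since $\varepsilon\le1/8$, these are probability measures. They satisfy $\nu_u\in K$, $v(\mu_u)=e_u$ and $w_0(\mu_u)=0$.

Let $f_u$ be the density of $\nu_u^{\otimes n}$ relative to $U^{\otimes n}$. In $L^2(U^{\otimes n})$,
$$\|f_u\|^2\le\big((1+4\varepsilon^2)(1+16\varepsilon^2)\big)^n\le\sqrt N.$$

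We use a soft-covering argument, in the spirit of [20]. Split $G$ into pairs. Independently for each pair, send a uniformly chosen member to $G_+$ and the other to $G_-$. Let $f_\pm$ be the average of $f_u$ over $G_\pm$. Cross terms vanish in expectation and the densities are nonnegative, so
$$\mathbb E\|f_+-f_-\|^2\le\frac4{N^2}\sum_u\|f_u\|^2\le\frac4{\sqrt N}\le1.$$
Fix a split with $\|f_+-f_-\|\le1$. The two mixtures are then within $1/2$ in total variation.

*Step 4: The games.* Unused parameters and aggregates are set to zero.

(a) Suppose $\ell\le k-1$. For $u\in G$, game $u$ has $F_0=0$ and $(F_1,\dots,F_D)=F^u$. Its reward is monotone and linear in $\theta=(u,1)$, and both assumptions hold. By (9), $\nu_u$ is an equilibrium.

By (8) and (10), any $\delta$-equilibrium has $\|F\|_\infty\le4\delta$. By (7) and (9), it has $\|v-e_u\|_\infty<\eta$. Let $E^\pm$ be the union of the $\delta$-equilibrium sets over $u\in G_\pm$.

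(b) Otherwise, $\ell\le m$. Use the aggregates $s=(w_1,\dots,w_\ell)$. Let $\xi(s)$ be $s/(2\alpha)$ with each coordinate clipped to $[0,1]$. There are two games, indexed by $\pm$, with
$$(F_1,\dots,F_D)=F^{\xi(s)},\qquad F_0=\pm\frac\alpha2\Big(\min_{u\in G_\pm}\|\xi(s)-u\|_\infty+\max\{\mp w_0,0\}\Big).$$
For frozen $s$, the function $F_0$ is nonincreasing in $w_0$, so the reward is monotone. The reward is bounded by one and is $\frac14$-Lipschitz in $s$. Take the two rewards as features, with $\Theta=\{(1,0),(0,1)\}$. Both assumptions then hold with $L=2$. Each $\nu_u$ with $u\in G_\pm$ is an equilibrium of game $\pm$, since $F$ vanishes there.

Let $E^\pm$ be the set of $\delta$-equilibria of game $\pm$. Consider a point of $E^\pm$ with $\pm w_0\le1/8$. Then $F_0w_0\le\|F\|_\infty/8$, so (8) and (10) give $\|F\|_\infty\le8\delta$. By (7), each of
$$\|\bar\xi-Y(v)\|_\infty,\qquad\min_{u\in G_\pm}\|\xi-u\|_\infty,\qquad\mp w_0$$
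is less than $\eta/2$. By (9), every point of $E^\pm$ therefore satisfies one of two alternatives:

- $\pm w_0>1/8$;
- $\pm w_0>-\eta/2$, and $\|v-e_u\|_\infty<\eta$ for some $u\in G_\pm$.

*Step 5: Separation.* Take $\nu\in E^+$ and $\nu'\in E^-$. If both have $v$ within $\eta$ of a codeword from their respective groups, then
$$\|\nu-\nu'\|_1\ge\alpha(D_0/2-2D\eta)\ge\alpha D_0/4\ge\varepsilon/8.$$
Otherwise we are in case (b), and their values of $w_0$ differ by at least $1/8-\eta/2\ge\varepsilon/8$. By (1), $h(\nu,\nu')>\varepsilon/24$ in either case.

Given $\hat\nu$, guess the sign whose set $E^\pm$ is nearer. The guess is correct whenever $\hat\nu$ is within $\varepsilon/48$ of the true game's $\delta$-equilibria. By Step 3, when $u$ is uniform on $G$, every test errs with probability at least $1/4$. Hence some $u$ has error at least $\varepsilon/48$ with probability at least $1/4$. ∎

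## 10. Conclusion

Let $k\ge2$, $2\le L\le1/\delta$ and $\delta\le cn^{-5}$. Over classes satisfying Assumptions 1 and 2, the worst-case minimax squared Hellinger distance to the $\delta$-equilibria, at a fixed confidence level above $3/4$, has order
$$\min\Big\{1,\frac{(k+m)\log(1/\delta)}n\Big\}.$$
The statistical cost comes from the unknown parameters and from the aggregates through which the population affects the dynamics or breaks monotonicity. The remaining interaction costs nothing, whatever its dimension or steepness.

The tolerance $\delta$ cannot be removed uniformly over state spaces. Letting $\delta\downarrow0$ in Theorem 3 gives constant error for every $n$, already with $k=2$ and $m=0$. We make no claim of polynomial running time, since $M$ is exponential in $k+m$ and (3) is a semi-infinite constraint.

## 11. Illustration

**Malware with many infection levels.** Extend the example of [1] to any finite $\mathcal X\subset[0,1]$, with $\mathcal A=\{0,1\}$ and a known population-independent kernel. Let
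$$r_\theta(x,a,\mu)=-\tfrac14\Big(\theta_1x+\theta_2x\sum_yy\,\mu(y)+\theta_3a+\theta_4\,g\big(|\mathcal X|\mu(x)\big)\Big).$$
Here $\theta\in[-1,1]^3\times[0,1]$, and $g:[0,\infty)\to[0,1]$ is any known continuous nondecreasing congestion function.

The assumptions hold with $k=4$, $m=1$ and $L=1$. At fixed confidence, Theorem 2 gives squared error $O(\log(2n/\delta)/n)$, uniformly in $\mathcal X$ and $g$.

For comparison, the empirical state distribution is supported on at most $n$ states. Any occupation measure with that marginal has squared Hellinger distance at least $1-\sqrt{n\max_x\mu(x)}$ from an equilibrium with marginal $\mu$. When the equilibria are spread out and $n\ll|\mathcal X|$, the plug-in marginal therefore gives nearly the largest possible error.

**The reward need not be recoverable.** Use the dynamics and reward form of Step 1 on $\{1,\dots,2D\}\times\{\pm1\}$. In game 1, let $F_i$ be $-2Dw_i$ clipped to $[-1,1]$ for $i\le D$, and zero otherwise. Game 2 exchanges the two halves. Both games are monotone.

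Let each index $i$ carry mass $1/(2D)$. In either game, set $w_i=0$ on the congested half and $w_i=\pm1/(4D)$, with independent fair signs, on the other half. Then $\mu\otimes(2\mu-\mu^{\rm un})$ is an equilibrium of that game. By (8), its gap in the other game is $3/8$.

With probability at least $1-n^2/D$, no index occurs twice among the observed states and actions. On that event, after averaging over the signs, the data have the same law in both games. Finding a reward that rationalizes the expert thus takes at least order $\sqrt{|\mathcal X|}$ samples, even with two candidates. Recovering an equilibrium, by Theorem 2, takes a number of samples independent of $|\mathcal X|$.

## References

[1] Slides on maximum causal entropy IRL for average-reward mean-field games (the starting point of this paper).

[2] Ş. K. Alkır, N. Saldı, B. Anahtarcı, C. D. Karıksız, *Maximum entropy inverse reinforcement learning for mean-field games with average reward*, arXiv:2606.16759.

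[3] B. Anahtarci, C. D. Kariksiz, N. Saldi, *Maximum causal entropy IRL in mean-field games and GNEP framework for forward RL*, arXiv:2401.06566.

[4] B. Anahtarci, C. D. Kariksiz, N. Saldi, *Kernel based maximum entropy inverse reinforcement learning for mean-field games*, arXiv:2507.14529.

[5] J.-M. Lasry, P.-L. Lions, *Mean field games*, Japanese J. Math., 2007.

[6] G. Ramponi, P. Kolev, O. Pietquin, N. He, M. Laurière, M. Geist, *On imitation in mean-field games*, arXiv:2306.14799.

[7] J. Liao, E. X. Fang, Z. Yang, V. Tarokh, *Uncovering incentives in large populations: statistical foundations of inverse mean-field games*, arXiv:2612.20665.

[8] P. Abbeel, A. Y. Ng, *Apprenticeship learning via inverse reinforcement learning*, ICML, 2004.

[9] N. Joshi, G. Li, S. Bhandari, S. P. Kasiviswanathan, C. Ma, N. Srebro, *Learning to answer from correct demonstrations*, arXiv:2510.15464.

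[10] A. Schlaginhaufen, M. Kamgarpour, *Fast rates for inverse reinforcement learning*, arXiv:2605.14599.

[11] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., 1962.

[12] A. Brøndsted, R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc., 1965.

[13] I. Csiszár, G. Tusnády, *Information geometry and alternating minimization procedures*, Statistics & Decisions, 1984.

[14] L. Le Cam, *Convergence of estimates under dimensionality restrictions*, Ann. Statist., 1973; L. Birgé, *Robust tests for model selection*, IMS Collections, 2013.

[15] Y. Yang, A. Barron, *Information-theoretic determination of minimax rates of convergence*, Ann. Statist., 1999.

[16] O. Bousquet, D. Kane, S. Moran, *The optimal approximation factor in density estimation*, COLT, 2019.

[17] F. Chen, A. Rakhlin, *Decision making in changing environments: robustness, query-based learning, and differential privacy*, COLT, 2025.

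[18] D. L. Donoho, R. C. Liu, *Geometrizing rates of convergence, II*, Ann. Statist., 1991.

[19] J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France, 1965.

[20] A. D. Wyner, *The common information of two dependent random variables*, IEEE Trans. Inform. Theory, 1975.
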